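# Provable Representation Transfer in Reinforcement Learning without Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for transferring a learned representation between low-rank Markov decision processes (MDPs) have relied on a simulator of the source tasks, or on every source being able to reach every state. We show that neither is needed. Consider an arbitrary sequence of tasks that share a $d$-dimensional representation from a class $\Phi$. Our algorithm, MERIT, explores about $T$ of them online and supplies each task with a representation learned from earlier ones. The average misspecification is $\widetilde O(Kd^{7/2}\Gamma/T)$, where $K$ is the number of actions and $\Gamma$ is the Shtarkov sum of the sources' state distributions. The bound does not depend on $|\Phi|$, and it needs no reachability, task diversity or task distribution. If the tasks are linear combinations of $r$ kernels and the horizon is $H$, then $\Gamma\le rdH$. Downstream, a linear MDP algorithm attains its known-representation rate plus a term proportional to $\Gamma/T$, and we prove that such a term is necessary. Finally, for a worst-case mixture of $r$ kernels and sources fixed in advance, the number of sources needed is $H^{(r-1)/2}$, up to logarithms and factors depending only on $r$.

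## 1 Introduction

Multitask representation learning aims to turn a hard reinforcement learning (RL) problem into a linear one. An agent learns features from upstream source tasks, freezes them, and runs a linear method on a downstream target. Cheng et al. (2022) proved that this works in low-rank MDPs under four assumptions, numbered 5.1–5.4 in their paper. Every source reaches every state, the state space is compact, average model error controls pointwise error, and the target kernel is close to a linear combination of the source kernels. They left open whether these assumptions can be weakened.

The main obstacle was identified by Agarwal et al. (2023). A source reveals the representation only on the states it visits, and only up to a change of coordinates. Features that fit every source can therefore be misaligned on a target that mixes states from different sources. Their counterexample shows that online transfer can fail, and their positive results need a simulator or reachability of all observations. Classical analyses of learning to learn avoid such assumptions, but they need a number of tasks that grows with the complexity of $\Phi$. They say little about a large network trained on a moderate number of environments.

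This leaves two questions:

- Can a representation be transferred using only online access, without reachability, from a number of sources that does not grow with $\Phi$?
- How much transfer does the linear combination assumption provide by itself?

**Main contributions:** We answer both questions.

- We propose MERIT, which samples a representation from a maximum-entropy distribution over those that fit the sources. On every sequence of tasks with a shared representation, its average misspecification is $\widetilde O(Kd^{7/2}\Gamma/T)$ (Theorem 4.1). To our knowledge, this is the first such guarantee for low-rank MDPs that needs no reachability and uses a number of sources independent of $\Phi$. A deterministic choice from $\Phi$ can fail on $2^{\Omega(d)}$ consecutive tasks (Proposition 4.3).
- For tasks that are linear combinations of $r$ kernels, $r\cdot\mathrm{poly}(d,K,H)/\epsilon$ sources suffice, up to logarithms. The tasks are then solved to average accuracy $\epsilon$ with $\widetilde O(H^2d^3/\epsilon^2)$ downstream episodes each (Corollary 5.3). This is the downstream rate of Cheng et al. (2022), without their Assumptions 5.1–5.3. The number of sources is optimal in $r$ and $\epsilon$ (Theorem 5.4).
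- Averaging over targets cannot be avoided cheaply. To serve every mixture of $r$ kernels with sources fixed in advance, about $H^{(r-1)/2}$ sources are necessary and sufficient (Theorem 5.5).

**Notations:** We write $[n]=\{1,\dots,n\}$, $\triangle(X)$ for the distributions on $X$, and $\mathrm{Ent}$ for Shannon entropy in nats. The total mass of a nonnegative measure $\rho$ is $|\rho|$. The letter $C$ denotes absolute constants. The notation $\widetilde O$ hides logarithms of numerical parameters, but never a dependence on the function classes or on the number of states.

## 2 Related work

**Multitask RL and transfer:** Lu et al. (2021) study representation transfer with a generative model. Ishfaq et al. (2024) and Bose et al. (2024) consider offline sources, Sam et al. (2024) consider latent low-rank structure, and Huang et al. (2024) consider non-Markovian tasks. These works connect sources and target through coverage, span or similarity conditions.

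**Learning to learn:** The bounds of Baxter (2000) and Maurer et al. (2016) for random tasks, and of Alquier et al. (2017) for arbitrary sequences, grow with the complexity of $\Phi$. Balcan et al. (2015) and Wang et al. (2025) bound the number of representation updates in supervised learning. Their class-independent bounds use regularity of the input distributions or a common input distribution. Duong et al. (2024, 2026) remove task diversity for linear representations in bandits.

**Origins of the techniques:** The quantity $\Gamma$ is the normalizing sum of Shtarkov (1987), applied to state distributions. For one task it is the state version of coverability (Xie et al., 2023), summed over steps. Our potential argument descends from the halving algorithm (Littlestone, 1988) and entropy projection (Csiszár, 1975). Judging a global labeling by its restriction to a small random set is an idea from property testing (Goldreich et al., 1998). Exploring a random subset of tasks follows Duong et al. (2024). The downstream algorithm is LSVI-UCB (Jin et al., 2020) with the uncertainty weights of He et al. (2022) and Ye et al. (2023).

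**Comparison to the closest work:** Cheng et al. (2022) and Agarwal et al. (2023) guarantee transfer to each admissible target, under reachability assumptions. The latter paper also analyzes LSVI-UCB under the policy-averaged misspecification that we use. It asks for ways around its counterexample other than a simulator. Our theorem shows that failures of that kind affect only a small fraction of any task sequence with bounded $\Gamma$.

## 3 Problem formulation

### 3.1 Episodic MDP

A task $M$ has a countable state space $\mathcal S$, a set $\mathcal A$ of $K$ actions, horizon $H$, a fixed initial state, and kernels $P_h(\cdot|s,a)$. Its rewards $r_h\ge0$ are known and sum to at most $1$ along any sequence of states and actions. We write $\mathbb E^{M,\pi}$ for expectation under policy $\pi$, and $p_h^{M,\pi}$ for the law of $s_h$. The value of $\pi$ is $V_M^\pi$ and the optimal value is $V_M^*$. Access is online, so every episode begins at the initial state.

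**Definition 3.1 (Low-rank MDP).** The task $M$ has representation $\phi^*=(\phi^*_h)_{h\in[H]}$ of dimension $d$ if
$$P_h(s'|s,a)=\langle\phi_h^*(s,a),\mu_h(s')\rangle,$$
where $\|\phi_h^*(s,a)\|_2\le1$ and $\|\sum_{s'}g(s')\mu_h(s')\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

**Assumption 3.2 (Realizability).** All tasks have the same representation $\phi^*$. The agent knows finite classes $\Phi$ and $\Psi$ that contain every $\phi_h^*$ and every task's $\mu_h$, respectively. Their members are normalized as above, and their pairs define transition kernels.

We use one published RL result as a subroutine.

**Fact 3.3** (Cheng et al., 2022, Theorem 4.2 with one task; see also Cheng et al., 2023). *Under Assumption 3.2, there is a reward-free algorithm $\mathrm{Explore}(M,\eta,\delta)$ that uses $\eta^{-2}\mathrm{poly}(d,K,H,\log\frac{|\Phi||\Psi|}{\eta\delta})$ episodes. It returns an MDP $\widehat M$ with kernels of rank at most $d$ such that, with probability at least $1-\delta$,*
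$$\sup_\pi\mathbb E^{M,\pi}\big\|\widehat P_h(\cdot|s_h,a_h)-P_h(\cdot|s_h,a_h)\big\|_1\le\eta\quad\text{for all }h.\tag{1}$$

### 3.2 Sequential multitask RL and its downstream learning

Tasks $M^1,\dots,M^L$ arrive in order. For task $t$, the agent draws a representation $\phi^t\in\Phi^H$ using only earlier tasks. It may afterwards explore $M^t$ as a *source*. An adversary may choose $M^t$ knowing the entire past and the distribution of $\phi^t$, but not the agent's random draws for task $t$. The usual model of pretraining followed by one target is covered by Corollary 4.2.

**Definition 3.4 (Misspecification).** For a feature map $\phi$, let
$$\xi_h(\phi;M)=\inf_\mu\ \sup_\pi\ \mathbb E^{M,\pi}\big\|P_h(\cdot|s_h,a_h)-\langle\phi(s_h,a_h),\mu(\cdot)\rangle\big\|_1 .$$
The infimum is over $\mu:\mathcal S\to\mathbb R^d$ with $\sum_{s'}\|\mu(s')\|_2\le B$, where $B=2d^{3/2}$ unless stated otherwise. For a representation $\phi=(\phi_h)$, let $\xi(\phi;M)=\sum_h\xi_h(\phi_h;M)$.

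Taking $\mu=0$ shows that $\xi_h\le1$.

**Definition 3.5 (Shtarkov sum).** The *envelope* of $M$ at step $h$ is $e_h^M(s)=\sup_\pi p_h^{M,\pi}(s)$. The Shtarkov sum of a collection $\mathcal C$ of tasks is
$$\Gamma(\mathcal C)=\sum_{h=1}^H\sum_{s\in\mathcal S}\ \sup_{M\in\mathcal C}e_h^M(s),\qquad\Gamma(\emptyset)=0.$$

This sum counts the distinct regions that the tasks can visit. It can be small even when each task misses most states. Section 5.1 bounds it for standard task families.

## 4 Upstream reward-free learning

### 4.1 Algorithm design

MERIT (**M**aximum-**E**ntropy **R**epresentat**I**on **T**ransfer) takes the desired number $T$ of sources, with $2\le T\le L$. Set
$$\tau=\frac1T,\qquad\eta=\frac{\tau}{6dH},\qquad J=\lfloor\log_2T\rfloor,\qquad\iota=\log(17d^2T).$$
Fix a $\tau/(8d^{3/2})$-net $\mathcal U$ inside the unit ball of $\mathbb R^d$ with $\log|\mathcal U|\le d\iota$, and let $\mathcal W=2\sqrt d\,\mathcal U$. Write $\bar\phi(s,a)$ for a nearest point of $\mathcal U$ to $\phi(s,a)$.

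**Fitting loss.** Suppose a source yields the model $\widehat M$. Fix $h$ and let $\nu_h=e_h^{\widehat M}$. Applying Auerbach's lemma (Lemma E.1) to the span of the rows of $\widehat P_h$ gives at most $d$ pairs $(m_i,g_i)$ with $\|m_i\|_1=1$ and $\|g_i\|_\infty\le1$ such that
$$\widehat P_h(\cdot|s,a)=\sum_iy_i(s,a)\,m_i,\qquad y_i(s,a)=\sum_{s'}\widehat P_h(s'|s,a)g_i(s').\tag{2}$$
The loss of $\phi\in\Phi$ on this source measures how well it fits the functions $y_i$:
$$\kappa_i(s,\phi,w)=\min\Big\{1,\max_a\big|y_i(s,a)-\langle\bar\phi(s,a),w\rangle\big|\Big\},$$
$$\ell_h(\phi)=\max_i\min_{w\in\mathcal W}\sum_s\nu_h(s)\,\kappa_i(s,\phi,w).\tag{3}$$

**Entropy on sampled states.** For $q\in\triangle(\Phi)$ and finite $R\subseteq\mathcal S$, let $q^R$ be the law of the table $(\bar\phi(s,a))_{s\in R,a\in\mathcal A}$ when $\phi\sim q$. Given a finite measure $\rho$, let $R_j$ contain each state $s$ independently with probability $1-\exp(-2^j\rho(s))$. Define
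$$F_\rho(q)=\sum_{j=0}^J2^{-j}\,\mathbb E\big[\mathrm{Ent}(q^{R_j})\big].\tag{4}$$
This function is continuous and concave in $q$. The ordinary entropy of $q$ can be as large as $\log|\Phi|$, but $F_\rho(q)\le(J+1)Kd\iota|\rho|$ for every class.

> **Algorithm 1: MERIT**
>
> Initialize $\mathcal V_h=\Phi$ and $\rho_h=0$ for all $h$. For $t=1,\dots,L$:
>
> 1. For each $h$, choose $q_h\in\arg\max_{q\in\triangle(\mathcal V_h)}F_{\rho_h}(q)$, with a fixed tie-breaking rule.
> 2. Receive $M^t$. Draw $\phi_h^t\sim q_h$ for each $h$, and give $\phi^t$ to the downstream learner.
> 3. With probability $T/L$, make $M^t$ a source. In that case run $\mathrm{Explore}(M^t,\eta,T^{-2})$ and, for each $h$, update
> $$\mathcal V_h\leftarrow\{\phi\in\mathcal V_h:\ell_h(\phi)\le\tau\},\qquad\rho_h\leftarrow\max\{\rho_h,\nu_h\}.$$
> Skip any update that would make $\mathcal V_h$ empty.

### 4.2 Theoretical results on the number of source tasks

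**Theorem 4.1.** *Under Assumption 3.2, for every $2\le T\le L$ and every adversary, MERIT satisfies*
$$\frac1L\sum_{t=1}^L\mathbb E\,\xi(\phi^t;M^t)\le CKd^{7/2}\iota^3\,\frac{\Gamma}{T},\tag{5}$$
*where $\Gamma$ is the expected Shtarkov sum of the set of sources. The expected number of sources is $T$. Each is explored for $T^2\,\mathrm{poly}(d,K,H,\log(T|\Phi||\Psi|))$ episodes.*

The size of $\Phi$ affects how long each source is explored, but not how many sources are needed. When $T=L$, the theorem bounds the *total* misspecification over the whole sequence by $\widetilde O(Kd^{7/2}\Gamma)$.

**Corollary 4.2 (Pretraining).** *Run MERIT with $L=T$ and output $\widehat\phi=\phi^t$ for a uniformly random $t\in[T]$.*

1. *If the sources and the target $M$ are independent draws from any one distribution, then $\mathbb E\,\xi(\widehat\phi;M)=\widetilde O(Kd^{7/2}\Gamma/T)$.*
2. *For any family $\mathcal C$, a teacher who knows $\mathcal C$ can choose the sources adaptively from $\mathcal C$ so that $\mathbb E\,\xi(\widehat\phi;M)=\widetilde O(Kd^{7/2}\Gamma(\mathcal C)/T)$ for every $M\in\mathcal C$.*

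It matters how the representation is selected among those that fit the sources.

**Proposition 4.3.** *Let $d-1$ be a positive multiple of $8$, $K=2$ and $H=3$. There is a class $\Phi$ of size $2^{\Omega(d)}$ with the following property. Take any deterministic rule that selects features from $\Phi$, given the exact dynamics of all earlier tasks on their reachable states. Then there is a sequence of $|\Phi|-1$ tasks, with a shared representation in $\Phi$ and Shtarkov sum at most $7$, on each of which the rule has misspecification at least $1/2$.*

The proof of Theorem 4.1, given in Appendix A, has three steps. **Step 1:** A loss of size $\lambda$ can be detected from states sampled at intensity $\widetilde O(d/\lambda)$. Hence a source that is badly fitted under $q_h$ lowers the maximum of $F$. **Step 2:** The maximum of $F$ rises only when the envelope $\rho_h$ grows, so the total loss is controlled by the final mass of $\rho_h$. **Step 3:** Losses on estimated models control misspecification in the true tasks.

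## 5 Downstream RL

### 5.1 Task relatedness and the Shtarkov sum

The relatedness conditions of earlier work bound $\Gamma$ without any reachability condition.

**Proposition 5.1.** *Let $P^{(1)},\dots,P^{(r)}$ and all tasks in $\mathcal C$ have representation $\phi^*$.*

1. *Suppose that for each task and step there are real coefficients $c_j$ with $\|P_h(\cdot|s,a)-\sum_jc_jP^{(j)}_h(\cdot|s,a)\|_1\le\xi_0$ for all $(s,a)$. Then*
$$\Gamma(\mathcal C)\le dH\big((1+\xi_0)r+\xi_0|\mathcal C|\big).$$
*In particular, $\Gamma(\mathcal C)\le rdH$ when $\xi_0=0$, for a family of any size.*
2. *Suppose each task satisfies $P_h(s'|s,a)=\sum_j\alpha_{j,h}(s')P^{(j)}_h(s'|s,a)$ with $|\alpha_{j,h}|\le\alpha$. Then $\Gamma(\mathcal C)\le\alpha rdH$.*

Part 1 includes Assumption 5.4 of Cheng et al. (2022), and it permits unbounded, signed and step-dependent coefficients. Part 2 is the pointwise span condition of Agarwal et al. (2023). The agent needs neither access to the kernels $P^{(j)}$ nor knowledge of $r$.

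### 5.2 Downstream online algorithm

The learned features may be badly wrong on rarely visited states. To tolerate this, the downstream learner gives less weight to samples with large uncertainty. Given $N$ episodes and a guess $\zeta$ of the misspecification, set
$$\iota'=\log(2dHBN),\qquad\beta=Cd\sqrt{\iota'},\qquad\gamma=\frac{d}{N\zeta+B\iota'}.$$

> **Algorithm 2: Downstream online RL with features $\phi$**
>
> For episodes $n=1,\dots,N$, set $V^n_{H+1}=0$. Writing $x_h^i=\phi_h(s_h^i,a_h^i)$, compute for $h=H,\dots,1$:
> $$\Lambda_h^n=B^{-2}I+\sum_{i<n}\omega_h^i\,x_h^i(x_h^i)^\top,\qquad w_h^n=(\Lambda_h^n)^{-1}\sum_{i<n}\omega_h^i\,x_h^i\,V^n_{h+1}(s^i_{h+1}),$$
> $$Q_h^n=\mathrm{clip}_{[0,1]}\big(r_h+\langle\phi_h,w_h^n\rangle+\beta\|\phi_h\|_{(\Lambda_h^n)^{-1}}\big),\qquad V_h^n=\max_aQ_h^n(\cdot,a).$$
> Run the greedy policy $\pi^n$ and set $\omega_h^n=\min\{1,\gamma/\|x_h^n\|_{(\Lambda_h^n)^{-1}}\}$.
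>
> Output the uniform mixture of $\pi^1,\dots,\pi^N$.

To remove the guess, divide the budget equally among $\zeta\in\{2^{-j}:0\le j\le\lceil\log_2N\rceil\}$. Use half of each share for Algorithm 2 and half to evaluate its output. Return the output $\widehat\pi$ with the best empirical value.

### 5.3 Downstream sample complexity

**Theorem 5.2.** *Let $M$ be any task, let $\phi$ have features of norm at most $1$, and let $B\ge1$. The procedure above uses at most $N$ episodes, runs in polynomial time given evaluations of $\phi$ and the rewards, and satisfies*
$$V_M^*-\mathbb EV_M^{\widehat\pi}=\widetilde O\Big(\frac{Hd^{3/2}}{\sqrt N}+Hd\max_h\xi_h(\phi_h;M)+\frac{HdB}{N}\Big).$$

For $B=2d^{3/2}$, the first term dominates the last when $N\ge d^2$, and the bound is trivial otherwise. Combining this with Theorem 4.1 and Proposition 5.1 gives the following result.

**Corollary 5.3.** *Under Assumption 3.2, run MERIT and give each task $N$ downstream episodes. Then*
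$$\frac1L\sum_{t=1}^L\mathbb E\big[V^*_{M^t}-V_{M^t}^{\widehat\pi^t}\big]=\widetilde O\Big(\frac{Hd^{3/2}}{\sqrt N}+HKd^{9/2}\,\frac{\Gamma}{T}\Big).$$
*The same bound holds for the single target in either part of Corollary 4.2, with $\Gamma(\mathcal C)$ in part 2. For exact linear combinations of $r$ kernels, accuracy $\epsilon$ is reached with*
$$N=\widetilde O(H^2d^3/\epsilon^2),\qquad T=\widetilde O(rH^2Kd^{11/2}/\epsilon).$$

The first term is the rate of LSVI-UCB when it is given the true representation.

### 5.4 Lower bounds and worst-case targets

The dependence on $\Gamma/T$ is optimal, including for learners that do not freeze a representation.

**Theorem 5.4.** *Let $T\ge r\ge2$ and $N\ge1$. There is a model class with $d=K=2$ and $H=3$ for which the following holds. For every learner, there is a distribution on $r$ tasks with a shared representation and Shtarkov sum at most $r+3$ such that $T$ independent sources, explored for any number of episodes, and $N$ episodes in an independent target leave an expected suboptimality of at least $(r-1)/(16T)$.*

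We next consider a worst-case target. For $c\in\triangle([r])$, let $M_c$ have kernels $\sum_jc_jP_h^{(j)}$, where the base kernels share a representation. A *design* is a list of $T$ coefficient vectors that specify the sources. It may be random, but it is chosen before any interaction and independently of the base kernels.

**Theorem 5.5.** *Let $r\ge2$ and $H\ge r+3$, and put $b=\lfloor(H-3)/r\rfloor$.*

1. *Suppose a learner uses at most $n\ge1$ upstream episodes in total, $N\ge1$ target episodes, and a design with*
$$T\le\frac1{2(r-1)!}\Big(\frac{b}{8\log(4rn)}\Big)^{(r-1)/2}.$$
*Then on some instance with $K=2$, $d\le H$ and $\log_2|\Phi|=2N$, its expected suboptimality on some target $M_c$ is at least $1/20$.*
2. *There is a design with $O_r(H^{(r-1)/2})$ sources that has the following property for all base kernels. If low-rank models with a common representation $\phi$ satisfy (1) with accuracy $\eta_0$ on every source, then $\xi_h(\phi_h;M_c)\le64H\sqrt{\eta_0}$ for all $c$ and $h$, with $B=6Hd^{3/2}$.*

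The joint algorithm REFUEL of Cheng et al. (2022) provides the models required in part 2. Part 1 applies even when the design includes all $r$ base kernels, in which case their Assumption 5.4 holds exactly. Thus the linear combination assumption gives transfer to a typical target from a number of sources linear in $r$. For a worst-case target and a fixed design, $r$ appears in the exponent of $H$.

## 6 Conclusion

Representation transfer in low-rank MDPs is possible with online access and without reachability. The number of sources needed is governed by the Shtarkov sum of the tasks and is independent of the size of the representation class. Two limitations remain. The maximum-entropy step optimizes over distributions on $\Phi$, and we do not give an efficient implementation. The upper and lower bounds on the number of sources also differ by polynomial factors in $d$, $K$ and $H$.

# Supplementary Materials

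## A Proof of Theorem 4.1

**Proof Overview:** Steps 1 and 2 are deterministic statements about any sequence of estimated models. In these steps we fix $h$ and omit it from the notation. Step 3 relates estimated models to true tasks. We then average over the choice of sources.

The state distributions of a rank-$d$ MDP at a given step lie in a subspace of $\ell_1(\mathcal S)$ of dimension at most $d$. By Lemma E.1, the envelope of any true or estimated task therefore has mass at most $d$.

### A.1 Step 1: A badly fitted source lowers the entropy

Let $q$ maximize $F_\rho$ over $\triangle(\mathcal V)$. Consider a new source with estimated envelope $\nu$ and loss $\ell$, and put
$$\mathcal V'=\{\phi\in\mathcal V:\ell(\phi)\le\tau\},\qquad\Delta=|\max\{\rho,\nu\}|-|\rho|.$$

**Proposition A.1.** *For every $q'\in\triangle(\mathcal V')$,*
$$\mathbb E_{\phi\sim q}\ell(\phi)\le\Delta+128d\iota\,\big(F_\rho(q)-F_\rho(q')\big)+144d\iota\tau .$$

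*Proof.* Write $D=F_\rho(q)-F_\rho(q')$ and $z=2d\iota$. Let $\nu^\circ=\min\{\nu,\rho\}$, and define $\ell^\circ$ by (3) with $\nu^\circ$ in place of $\nu$. Since $0\le\kappa_i\le1$ and $|\nu-\nu^\circ|=\Delta$,
$$\ell^\circ\le\ell\le\ell^\circ+\Delta.\tag{6}$$

**I) A test on sampled states.** Fix $j\in\{0,\dots,J\}$. Draw independent counts
$$n(s)\sim\mathrm{Poisson}\big(2^j\nu^\circ(s)\big),\qquad n'(s)\sim\mathrm{Poisson}\big(2^j(\rho-\nu^\circ)(s)\big).$$
The support of $n+n'$ has the law of $R_j$, and we identify the two. Let
$$X_{i,w}(\phi)=\sum_sn(s)\kappa_i(s,\phi,w).$$
Say that test $j$ *rejects* $\phi$ if $\max_i\min_wX_{i,w}(\phi)>z$. Given the counts, rejection depends only on the table of $\bar\phi$ on $R_j$.

For $x\in[0,1]$ we have $e^x-1\le2x$ and $e^{-x}-1\le-x/2$. The Poisson moment generating function therefore gives, for each $X=X_{i,w}(\phi)$,
$$\mathbb Ee^X\le e^{2\mathbb EX},\qquad\mathbb Ee^{-X}\le e^{-\mathbb EX/2}.$$
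Markov's inequality now has two consequences.

- If $\phi\in\mathcal V'$, then for each $i$ some $w$ has $\mathbb EX_{i,w}\le2^j\tau\le1$. Hence $\phi$ is rejected with probability at most $de^{2-z}\le\tau/2$.
- If $\ell^\circ(\phi)\ge4z2^{-j}$, then for some $i$ every $w$ has $\mathbb EX_{i,w}\ge4z$, so that $\Pr(X_{i,w}\le z)\le e^{-z}$. Since $|\mathcal W|e^{-z}\le e^{-d\iota}\le1/2$, the test rejects $\phi$ with probability at least $1/2$.

**II) From the test to entropy.** Let $P,P'$ be distributions on a finite set, let $m=(P+P')/2$, and let $A$ be an event. Apply the variational inequality $\mathrm{KL}(P'\|m)\ge\mathbb E_{P'}f-\mathbb E_m(e^f-1)$ with $f=-\mathbf 1_A$. This gives
$$\begin{aligned}2\,\mathrm{Ent}(m)-\mathrm{Ent}(P)-\mathrm{Ent}(P')&=\mathrm{KL}(P\|m)+\mathrm{KL}(P'\|m)\\&\ge(1-e^{-1})\,m(A)-P'(A)\\&\ge\tfrac14P(A)-P'(A).\end{aligned}\tag{7}$$
The distribution $(q+q')/2$ is supported on $\mathcal V$. Optimality of $q$ thus implies
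$$D\ge2F_\rho\big(\tfrac{q+q'}2\big)-F_\rho(q)-F_\rho(q').$$
For each $j$ and each realization of the counts, apply (7) with $P=q^{R_j}$, $P'=(q')^{R_j}$, and $A$ the set of rejected tables. Take expectations over the counts, use part I, and sum with weights $2^{-j}$. We obtain
$$D\ge\frac18\sum_{j=0}^J2^{-j}\,q\big(\ell^\circ\ge4z2^{-j}\big)-\tau.\tag{8}$$

**III) Summing over scales.** Every $x\in[0,8z]$ satisfies
$$x\le4z2^{-J}+8z\sum_{j=0}^J2^{-j}\,\mathbf 1\{x\ge4z2^{-j}\}.$$
To see this, consider the smallest $j$ whose indicator is one, if there is such a $j$. We have $\ell^\circ\le d\le8z$ and $2^{-J}\le2\tau$, so (8) yields
$$\mathbb E_q\ell^\circ\le8z\tau+64z(D+\tau).$$
Substituting $z=2d\iota$ and using (6) proves the claim. ∎

### A.2 Step 2: The cumulative loss is bounded by the envelope

Index the sources by $u=1,\dots,U$. Let $\mathcal V_u,\rho_u,q_u$ be the state of the algorithm before source $u$, and let $\ell_u$ be the loss on that source.

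**Proposition A.2.** *If some $\phi\in\Phi$ has $\ell_u(\phi)\le\tau$ for all $u\le U$, then*
$$\sum_{u=1}^U\mathbb E_{\phi\sim q_u}\ell_u(\phi)\le257Kd^2\iota^3\,|\rho_{U+1}|+144d\iota\,U\tau .$$

*Proof.* The hypothesis ensures that no update is skipped. Let $\Delta_u=|\rho_{u+1}|-|\rho_u|$.

The random set $R_j$ for $\rho_{u+1}$ is distributed as the union of independent sets for $\rho_u$ and $\rho_{u+1}-\rho_u$. The second set has expected size at most $2^j\Delta_u$. Each added state increases the entropy of the table by at most $K\log|\mathcal U|\le Kd\iota$. Since $J+1\le2\iota$,
$$F_{\rho_{u+1}}(q_{u+1})\le F_{\rho_u}(q_{u+1})+2Kd\iota^2\Delta_u .$$
Also $F_{\rho_1}=0$ and $F\ge0$. Telescoping therefore gives
$$\sum_{u=1}^U\big(F_{\rho_u}(q_u)-F_{\rho_u}(q_{u+1})\big)\le2Kd\iota^2|\rho_{U+1}|.$$
Apply Proposition A.1 with $q'=q_{u+1}$, sum over $u$, and use $\sum_u\Delta_u=|\rho_{U+1}|$. ∎

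### A.3 Step 3: From estimated models to true tasks

**Proposition A.3.** *If (1) holds for a source $M$, then for every $h$:*

1. $\|\nu_h-e_h^M\|_1\le\tau/3$.
2. $\ell_h(\phi_h^*)\le\tau$.
3. $\xi_h(\phi;M)\le3d^{3/2}(\ell_h(\phi)+\tau)$ *for every $\phi\in\Phi$.*

*Proof.* **Part 1.** Replace the true kernels by their estimates one at a time, starting from the last step. By (1), this shows that $\|p_h^{M,\pi}-p_h^{\widehat M,\pi}\|_1\le H\eta$ for every $\pi$. These differences lie in a subspace of dimension at most $2d$. By Lemma E.1,
$$\|\nu_h-e_h^M\|_1\le\sum_s\sup_\pi\big|p_h^{M,\pi}(s)-p_h^{\widehat M,\pi}(s)\big|\le2dH\eta=\tau/3 .$$

**Part 2.** Let $f(s)=\max_a\|\widehat P_h(\cdot|s,a)-P_h(\cdot|s,a)\|_1$. A policy may take the maximizing action at step $h$, so (1) gives $\sum_sp_h^{M,\pi}(s)f(s)\le\eta$ for every $\pi$. The pointwise products $p_h^{M,\pi}f$ lie in a subspace of dimension at most $d$. Lemma E.1 gives $\sum_se_h^M(s)f(s)\le d\eta$.

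Put $w_i=\sum_{s'}g_i(s')\mu_h(s')$. Splitting $g_i$ into its positive and negative parts shows that $\|w_i\|_2\le2\sqrt d$. By (2),
$$|y_i(s,a)-\langle\phi_h^*(s,a),w_i\rangle|\le f(s).$$
Rounding $\phi_h^*$ to $\mathcal U$ and $w_i$ to $\mathcal W$ changes the inner product by at most $\tau/(2d)$. Using $|\nu_h|\le d$ and part 1,
$$\ell_h(\phi_h^*)\le\sum_s\nu_h(s)\min\{1,f(s)\}+\frac\tau2\le d\eta+\frac\tau3+\frac\tau2\le\tau .$$

**Part 3.** Let $w_i\in\mathcal W$ attain the minima in (3) for $\phi$, and set $\mu(s')=\sum_iw_im_i(s')$. Then $\sum_{s'}\|\mu(s')\|_2\le2d^{3/2}$.

Each residual $|y_i-\langle\bar\phi,w_i\rangle|$ is at most $3\sqrt d$, and hence at most $3\sqrt d\,\kappa_i$. Replacing $\bar\phi$ by $\phi$ changes it by at most $\tau/(4d)$. By (2),
$$\big\|\widehat P_h(\cdot|s,a)-\langle\phi(s,a),\mu(\cdot)\rangle\big\|_1\le3\sqrt d\sum_i\kappa_i(s,\phi,w_i)+\frac\tau4 .$$
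Take the expectation under any policy in $M$. Using $p_h^{M,\pi}\le e_h^M$, part 1 and (1), we obtain
$$\xi_h(\phi;M)\le\eta+\frac\tau4+3d^{3/2}\Big(\ell_h(\phi)+\frac\tau3\Big)\le3d^{3/2}\big(\ell_h(\phi)+\tau\big).\qquad∎$$

### A.4 Completing the proofs of Theorem 4.1 and Corollary 4.2

Let $A_t\in[0,H]$ be the expectation of $\xi(\phi^t;M^t)$ given the past and $M^t$. Let $Z_t$ indicate that task $t$ becomes a source, and let $G_t$ indicate that (1) held for all earlier sources. Write $U=\sum_tZ_t$, and let $\mathcal C$ be the set of sources.

Consider the sources before the first failure of (1). Proposition A.3(2) allows us to apply Proposition A.2 to them at every step $h$. By Proposition A.3(1), the resulting measures satisfy
$$\sum_h|\rho_h|\le\Gamma(\mathcal C)+HU\tau/3.$$
The first failed source, if there is one, has $A_t\le H$. Proposition A.3(3) therefore gives, on every sample path,
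$$\sum_tZ_tG_tA_t\le CKd^{7/2}\iota^3\big(\Gamma(\mathcal C)+HU\tau\big)+H.\tag{9}$$

The coin $Z_t$ is independent of $(G_t,A_t)$ and has mean $T/L$. Also $\mathbb EU=T$, so the probability that any exploration fails is at most $T\cdot T^{-2}=1/T$. Hence
$$\frac1L\sum_t\mathbb EA_t\le\frac1T\,\mathbb E\sum_tZ_tG_tA_t+\frac HT\le\frac{CKd^{7/2}\iota^3(\Gamma+H)+2H}{T}.$$
A nonempty collection has Shtarkov sum at least $H$, and $\Pr(U\ge1)\ge1-e^{-T}\ge1/2$. Thus $H\le2\Gamma$, which proves (5). The episode count follows from Fact 3.3.

For Corollary 4.2(1), $\phi^t$ is independent of both $M^t$ and $M$, and these tasks have the same law. Hence $\mathbb E\xi(\phi^t;M)=\mathbb E\xi(\phi^t;M^t)$.

For Corollary 4.2(2), the teacher chooses $M^t$ to maximize $A_t$ over the family, up to an additive $1/T$. Then $\mathbb E\xi(\phi^t;M)\le\mathbb EA_t+1/T$ for every member $M$.

In both cases, averaging over $t$ and applying (5) finishes the proof. ∎

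## B Proofs of Propositions 4.3 and 5.1

### B.1 Proof of Proposition 4.3

Let $n=d-1$. By the Gilbert–Varshamov bound, there is a family of $2^{\Omega(n)}$ subsets of $[n]$, each of size $n/4$, whose pairwise intersections have size at most $n/8$.

For a member $A$ of this family, task $M_A$ first moves to a uniform state of $A$. From there, action $+1$ leads to a state *win* and action $-1$ leads to a state *lose*. The last transition leads to *lose*. These tasks have Shtarkov sum at most $1+4+2=7$.

Let $\Pi_A$ be the orthogonal projection of $\mathbb R^n$ onto $\mathbf 1_A^\perp$. For $x\in[n]$ define
$$\phi_A(x,a)=(1,\,a\,\Pi_A\mathbf 1_{\{x\}})/\sqrt2,$$
and let $\phi_A=(1,0)/\sqrt2$ on all other states. Let $\Phi$ consist of these maps.

*The map $\phi_A$ fails on $M_A$.* For any $\mu$, consider the predicted probability of *win* under action $+1$ minus that under action $-1$. This difference averages to zero over $A$, because $\Pi_A\mathbf 1_A=0$. The true difference is $1$. One of the two constant policies therefore has error at least $1/2$.

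*The map $\phi_A$ represents every other $M_{A'}$ on its reachable states.* Define $f\in[-1,1]^n$ to equal $1$ on $A'$, to equal $-|A\cap A'|/|A\setminus A'|$ on $A\setminus A'$, and to vanish elsewhere. Then $f\perp\mathbf 1_A$. Set
$$\mu(\textit{win})=(1,f)/\sqrt2,\qquad\mu(\textit{lose})=(1,-f)/\sqrt2 .$$
This gives a valid kernel, normalized as in Definition 3.1, with winning probability $(1+af(x))/2$. It is correct on $A'$. The transitions at steps 1 and 3 use only the constant coordinate.

Whenever the rule selects $\phi_A$ for step 2, present $M_A$. After $|\Phi|-1$ tasks, some member of $\Phi$ has never been selected. Use that member to define the kernels of all presented tasks on unreachable states. This changes nothing that the rule observed, and the tasks now share that representation. ∎

### B.2 Proof of Proposition 5.1

The first step contributes $1$ to $\Gamma$. For later steps, we use $e^M_{h+1}(s')\le\sup_{s,a}P_h(s'|s,a)$.

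For part 1, write each row of $P_h$ as its linear approximation plus a residual. The approximating rows of all tasks lie in one subspace of dimension at most $rd$, and they have norm at most $1+\xi_0$. The residual rows of any one task are linear in $\phi_h^*$, so they lie in a subspace of dimension at most $d$. They have norm at most $\xi_0$. Lemma E.1 bounds the contribution of the step by $(1+\xi_0)rd+|\mathcal C|d\xi_0$.

For part 2, every envelope is at most $\alpha\sum_j\sup_{s,a}P_h^{(j)}(s'|s,a)$. By Lemma E.1, this function has mass at most $\alpha rd$.

Both bounds are at least $1$, since each bounds the mass of a function that dominates a probability distribution. They therefore also cover the first step. ∎

## C Proof of Theorem 5.2

**Proof Overview:** We first analyze Algorithm 2 with a positive guess $\zeta\ge\max_h\xi_h$. We bound its regression error, sum its bonuses, and then remove the guess.

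Choose admissible $\mu_h$ such that
$$f_h(s,a)=\|P_h(\cdot|s,a)-\langle\phi_h(s,a),\mu_h(\cdot)\rangle\|_1$$
has expectation at most $2\zeta$ under every policy. Note that $f_h\le1+B\le2B$.

### C.1 Bounding the regression error

Given the earlier episodes, $f_h(s_h^n,a_h^n)/(2B)$ lies in $[0,1]$ and has mean at most $\zeta/B$. Use $e^x\le1+2x$ on $[0,1]$, Markov's inequality and a union bound. With probability at least $1-1/N$, for all $h$,
$$\sum_{n=1}^Nf_h(s_h^n,a_h^n)\le4N\zeta+2B\log(HN).\tag{10}$$

Every value function computed by the algorithm is either zero or of the form
$$\max_a\mathrm{clip}_{[0,1]}\Big(r_h+\langle\phi_h,w\rangle+\sqrt{\phi_h^\top A\phi_h}\Big),\qquad\|w\|_2\le NB^2,\quad0\preceq A\preceq\beta^2B^2I.$$
Changing the parameters changes this function by at most $\|w-w'\|_2+\|A-A'\|_{\mathrm F}^{1/2}$. The class therefore has a sup-norm $1/(NB)$-net of log-size $O(d^2\log(2dNB\beta))$.

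Apply Lemma E.2 to each net element $V$, with vectors $\sqrt{\omega_h^i}\,x_h^i$ and noise $\sqrt{\omega_h^i}\,\big(V(s_{h+1}^i)-P_hV(s_h^i,a_h^i)\big)$. Passing from a net element to a general value function changes the norm below by at most $2$. Hence, for a sufficiently large constant in $\beta$, with probability at least $1-1/N$, for all $n$ and $h$,
$$\Big\|\sum_{i<n}\omega_h^ix_h^i\big(V_{h+1}^n(s^i_{h+1})-P_hV_{h+1}^n(s_h^i,a_h^i)\big)\Big\|_{(\Lambda_h^n)^{-1}}\le\beta/2.\tag{11}$$

Let $v=\sum_{s'}V_{h+1}^n(s')\mu_h(s')$, so that $\|v\|_2\le B$. The vector $\Lambda_h^n(w_h^n-v)$ is the sum of three terms. We bound each in the $(\Lambda_h^n)^{-1}$-norm.

- The regularization term $-B^{-2}v$ has norm at most $1$.
- The noise term is bounded by (11).
- The misspecification term is $\sum_{i<n}\omega_h^ix_h^i\big(P_hV^n_{h+1}(s_h^i,a_h^i)-\langle x_h^i,v\rangle\big)$. Since $\Lambda_h^n\succeq\Lambda_h^i$, we have $\omega_h^i\|x_h^i\|_{(\Lambda_h^n)^{-1}}\le\gamma$. By (10), this term has norm at most $\gamma\sum_if_h(s_h^i,a_h^i)\le4d$.

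The total is at most $\beta$. By Cauchy–Schwarz, at every state and action,
$$\big|\langle\phi_h,w_h^n\rangle-P_hV_{h+1}^n\big|\le\beta\|\phi_h\|_{(\Lambda_h^n)^{-1}}+f_h.\tag{12}$$

### C.2 Bounding the suboptimality gap

Assume (12). Since $Q_h^*\le1$,
$$Q_h^*-Q_h^n\le f_h+P_h(V^*_{h+1}-V^n_{h+1})_+ .$$
Unrolling this along an optimal policy gives $V_M^*-V_1^n(s_1)\le2H\zeta$. In the other direction, (12) and clipping give
$$Q_h^n-r_h-P_hV_{h+1}^n\le\min\{1,2\beta\|\phi_h\|_{(\Lambda_h^n)^{-1}}\}+f_h .$$
Unroll this along $\pi^n$ and write $u_h^n=\|x_h^n\|_{(\Lambda_h^n)^{-1}}$. Accounting for the failure probability $2/N$, we get
$$\mathbb E\sum_n(V_M^*-V_M^{\pi^n})\le2+4HN\zeta+\sum_h\mathbb E\sum_n\min\{1,2\beta u_h^n\}.\tag{13}$$

Fix $h$. The determinant identity for rank-one updates gives
$$\sum_n\min\{1,\omega_h^n(u_h^n)^2\}\le2\log\frac{\det\Lambda_h^{N+1}}{\det\Lambda_h^1}=O(d\iota').$$
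By Cauchy–Schwarz, the episodes with $\omega_h^n=1$ contribute $O(\beta\sqrt{Nd\iota'})$ to the inner sum in (13). In the other episodes $u_h^n=\omega_h^n(u_h^n)^2/\gamma$, so they contribute $O((1+\beta/\gamma)d\iota')$. Dividing (13) by $N$ gives the expected suboptimality
$$\widetilde O\big(Hd^{3/2}N^{-1/2}+Hd\zeta+HdB/N\big).$$

Some guess lies between $\max_h\xi_h$ and $2\max\{\max_h\xi_h,1/N\}$. Dividing the budget costs logarithmic factors. By Hoeffding's inequality, selecting the best empirical output costs $\widetilde O(N^{-1/2})$ in expectation. If the budget is too small to divide, the claimed bound is trivial. ∎

## D Proofs of Theorems 5.4 and 5.5

Both lower bounds use the following game. The states of a set $X$ of size $2N$ carry independent uniform labels $\sigma(x)\in\{\pm1\}$. The agent is placed at a uniform $x\in X$. Action $\sigma(x)$ leads to *win*, which pays reward $1$ at the following step, and the other action leads to *lose*.

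Suppose the agent starts with no information about $\sigma$. After $N$ episodes, at least half of the labels are unseen and still uniform. Its output policy therefore loses the game with probability at least $1/4$, averaged over $\sigma$.

### D.1 Proof of Theorem 5.4

Take disjoint copies $X_1,\dots,X_r$ of the game. Task $j$ moves to a uniform state of $X_j$ at its first step. Let $\phi_\sigma(s,a)=(1,0)$ if $s$ is a game state and $a=\sigma(s)$, and let it be $(0,1)$ otherwise. Let $\Phi$ contain all these maps. The $r$ tasks share $\phi_\sigma$, and their Shtarkov sum is at most $1+r+2$.

Give each of the tasks $2,\dots,r$ probability $1/(2T)$, and give the remaining probability to task 1. The target is one of the tasks $2,\dots,r$ and is absent from the sources with probability
$$\frac{r-1}{2T}\Big(1-\frac1{2T}\Big)^T\ge\frac{r-1}{4T}.$$
On this event, the upstream data are independent of the target's labels. The expected suboptimality, averaged over $\sigma$, is thus at least $(r-1)/(16T)$. Some fixed $\sigma$ attains at least this average. ∎

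### D.2 Proof of Theorem 5.5(1)

**Choosing the target.** Let $\theta=\sqrt{\log(4rn)/(2b)}$ and $G=\lfloor1/(4\theta)\rfloor$. The hypothesis on $T\ge1$ implies $G\ge1$. The number of points of $\triangle([r])$ whose coordinates are multiples of $1/G$ is
$$\binom{G+r-1}{r-1}\ge\frac{(4\theta)^{-(r-1)}}{(r-1)!}\ge2T .$$
Each source is at $\ell_\infty$-distance less than $2\theta$ from at most one of these points. Hence some grid point $c^*$ is, with probability at least $1/2$ over the design, at distance at least $2\theta$ from every source. We take $c^*$ as the target.

**The base kernels.** Divide the first $rb$ steps into $r$ blocks of length $b$. The state is a counter in $\{0,\dots,b\}$, initially zero, or the absorbing state *lose*. During block $j$, kernel $P^{(j)}$ increments the counter and the other kernels leave it unchanged.

On the last transition of block $j$, the updated count is compared with $bc_j^*$. If they differ by at most $b\theta$, the counter resets to zero. Otherwise the state becomes *lose*. An episode that passes all blocks moves into the game. All unspecified transitions lead to *lose*.

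These kernels share a one-hot representation of dimension $b+3\le H$. It has one coordinate per counter value, one for a correct action in the game, and one for everything else. Only $\sigma$ is unknown, so $|\Phi|=2^{2N}$. We may reveal every $\mu_h$ to the learner.

**The suboptimality.** In $M_c$, the count in block $j$ is $\mathrm{Binomial}(b,c_j)$, whatever the policy. By Hoeffding's inequality, the target reaches the game with probability at least
$$1-2re^{-2b\theta^2}\ge1/2.$$
A source at distance at least $2\theta$ from $c^*$ reaches it with probability at most $e^{-2b\theta^2}=1/(4rn)$ per episode.

Thus, with probability at least $\frac12\cdot\frac78$, no upstream episode reaches the game. Conditional on that event and the upstream data, $\sigma$ is uniform. The expected suboptimality, averaged over $\sigma$, is at least
$$\frac7{16}\cdot\frac12\cdot\frac14>\frac1{20}.$$
Some fixed $\sigma$ attains at least this average. ∎

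### D.3 Proof of Theorem 5.5(2)

**The design.** Let $Q=rH$. For $c\in\triangle([r])$, define
$$k_j=\max\{1,\lceil\sqrt{Qc_j}\rceil\},\qquad Y=\sum_jk_j^2,\qquad v_j=k_j^2/Y.$$
The integer vector $k$ satisfies $\sqrt Q\le\|k\|_2\le\sqrt Q+\sqrt r$. By a volume bound for this shell, only $O_r(H^{(r-1)/2})$ vectors $v$ arise. For each of them, include the $r$ sources
$$v^{(j)}=(1-1/H)\,v+\mathbf 1_{\{j\}}/H,\qquad j\in[r].$$

**Change of measure.** Fix $c$ and its associated $v$. Put $x_j=Qc_j$, so that $0\le k_j^2-x_j\le2k_j$. Then
$$\sum_j\frac{x_j^2}{k_j^2}=\sum_j\Big(2x_j-k_j^2+\frac{(k_j^2-x_j)^2}{k_j^2}\Big)\le2Q-Y+4r.$$
It follows that
$$\sum_j\frac{c_j^2}{v_j}\le\frac{Y(2Q+4r-Y)}{Q^2}\le\Big(1+\frac2H\Big)^2.$$
An episode of $M_c$ can be generated by drawing $H$ independent indices from $c$ and applying the corresponding base kernels. Under $v^{(j)}$, the likelihood ratio of this index sequence has second moment at most
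$$(1+2/H)^{2H}(1-1/H)^{-H}\le4e^4<15^2 .$$
Let $f_j\in[0,2]$ be the $\ell_1$ error at step $h$ of the model for source $v^{(j)}$. By Cauchy–Schwarz, $\mathbb E^{M_c,\pi}f_j\le15\sqrt{2\eta_0}$ for every $\pi$.

**Combining the sources.** Let $\lambda=v+H(c-v)$. Then
$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_jv^{(j)}=c,\qquad\|\lambda\|_1\le3H.$$
Let $\mu^{(j)}$ be the estimated embedding of source $v^{(j)}$ at step $h$, and set $\mu=\sum_j\lambda_j\mu^{(j)}$. Normalization bounds the $\ell_1$ norm of each coordinate of $\mu^{(j)}$ by $2\sqrt d$, so $\sum_{s'}\|\mu(s')\|_2\le6Hd^{3/2}$.

The error of $\langle\phi_h,\mu\rangle$ for $M_c$ is pointwise at most $\sum_j|\lambda_j|f_j$. Its expectation under any policy is therefore at most $45H\sqrt{2\eta_0}\le64H\sqrt{\eta_0}$. ∎

## E Auxiliary Lemmas

**Lemma E.1.** *Let $E\subseteq\ell_1(\mathcal S)$ be a subspace of dimension $k$. There are $m_1,\dots,m_k\in E$ with $\|m_i\|_1=1$ and functions $g_i:\mathcal S\to[-1,1]$ such that $v=\sum_i\langle g_i,v\rangle m_i$ for all $v\in E$. Consequently, for every $\mathcal E\subseteq E$,*
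$$\sum_s\sup_{v\in\mathcal E}|v(s)|\le k\sup_{v\in\mathcal E}\|v\|_1 .$$

*Proof.* Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Extend these functionals to $\ell_1(\mathcal S)$ by the Hahn–Banach theorem to obtain the $g_i$. For the last claim, sum the inequality $|v(s)|\le\|v\|_1\sum_i|m_i(s)|$ over $s$, after taking the supremum over $v$. ∎

**Lemma E.2** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $x_i\in\mathbb R^d$ be predictable with $\|x_i\|_2\le1$, and let $\varepsilon_i\in[-1,1]$ be martingale differences. Put $\Lambda_n=\lambda I+\sum_{i<n}x_ix_i^\top$ with $\lambda>0$. With probability at least $1-\delta$, for all $n$,*
$$\Big\|\sum_{i<n}\varepsilon_ix_i\Big\|^2_{\Lambda_n^{-1}}\le d\log(1+n/\lambda)+2\log(1/\delta).$$
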